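\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The best single partition of a collapsed block model\\ approaches the information-theoretic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collapsed block model scores every partition of a network, and the partition with the highest score is the one usually reported. Papamichalis and Ruane proved that this partition is correlated with planted communities above the first-moment bound, which for two communities and large degree is $2.77$ times the Kesten--Stigum threshold, and they identified that bound as the threshold of the estimator. We show that the threshold is lower. Let $B$ be the smaller of the number of available labels and the exponential of the mean degree. For large $B$, the best partition is correlated with the planted one as soon as the degree exceeds the information-theoretic threshold by a factor $1+B^{-c}$, for any fixed number of communities. For two, three or four communities its threshold is therefore Kesten--Stigum up to $B^{-c}$. The reason is that one partition can carry almost all of the evidence summed over partitions. Its deficit per node is $B^{-\Theta(1)}$, and to achieve this it must occupy $B^{\Omega(1)}$ labels. We also show that the first-moment bound is not sharp at any degree or any label budget.
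\end{abstract}

\section{Introduction}

A Bayesian block model with conjugate priors can be used in two ways. One can sum the posterior over all partitions and compare the result with a model without structure, or one can report the maximum a posteriori (MAP) partition, as the exact integrated classification likelihood of C\^ome and Latouche (2015) does. In a sparse network the second looks wasteful. Many nodes have uncertain labels, and a single partition pays the prior for every one of them.

Papamichalis and Ruane (2026) computed this price for the planted partition. It beats the one-community partition exactly above the first-moment bound of Banks et al.\ (2016), and above that bound the MAP partition is correlated with it. For two communities the likelihood summed over labellings detects structure from the Kesten--Stigum threshold on. They concluded that the estimator switches at the first-moment bound, and that in between only the sum sees the communities. Their theorems give a sufficient condition, however, and do not determine what the maximiser does below it.

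This paper shows that the maximiser can recover nearly all of the price. It splits each community into many classes that fit the noise. The fit to the noise repays the cost of the additional labels, and also the entropy that the posterior leaves in the true ones.

There are three contributions, which Table~\ref{tab} compares with the earlier guarantee. First, Theorem~\ref{thm:main} shows that the MAP partition nearly attains the summed evidence, and finds the communities at almost the smallest degree at which any test detects them, once the degree and the label budget are large constants. Second, Theorem~\ref{thm:conv} gives the converse for the threshold, shows that the bound on the evidence deficit is optimal up to the constant in its exponent, and shows that the MAP partition overestimates the number of communities. Third, Proposition~\ref{prop:all} improves on the first-moment bound without any condition on the degree or the budget. The paper is theoretical, and all proofs are in the appendix.

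\begin{table}[ht]\centering\small
\caption{Conditions under which the MAP partition is correlated with the planted one. The signal $s$ equals $1$ at the Kesten--Stigum threshold, and $B=\min(K_{\max},e^d)$.}\label{tab}
\begin{tabular}{lll}\toprule
Regime & Papamichalis and Ruane & This paper\\\midrule
$K=2,3,4$, $B$ large & $s\gtrsim2.77,\ 2.20,\ 1.85$ & $s\ge1+B^{-c}$, and not for $s<1$\\
any $K$, $B$ large & $s\gtrsim4\log K/(K-1)$ & detectable at degree $d/(1+B^{-c})$\\
any $K$, $d$ and $K_{\max}\ge K$ & $J_K>2\log K$ & $J_K>2\log K-2\chi$, with $\chi>0$\\\bottomrule
\end{tabular}\end{table}

\section{Related work}

The Kesten--Stigum threshold was predicted for block models by Decelle et al.\ (2011). It is the detection threshold for two communities (Mossel, Neeman and Sly, 2015), and for three or four at large degree (Mossel, Sly and Sohn, 2023, 2024). A recent preprint obtains the recovery threshold for three communities at all degrees (OpenAI, 2026). With many communities detection is possible below it (Banks et al., 2016). For any number of communities, detection and weak recovery have the same threshold (Mossel, Sly and Sohn, 2024). These results concern the best possible procedure and not the posterior mode.

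For the mode, the closest work is Papamichalis and Ruane (2026). Peixoto (2013) made the analogous comparison between the description lengths of the planted and the one-community partitions. The mode is strongly consistent at degrees of order $\log^2n$ with a known number of communities (van der Pas and van der Vaart, 2018), and the penalised summed likelihood estimates that number consistently at diverging degree (Cerqueira, Leonardi and Matias, 2026). At bounded degree, Coja-Oghlan et al.\ (2024) exhibit uninformative local modes in a disassortative model.

The proofs use several known ideas. That posterior entropy can be refunded to a two-part code is the bits-back argument of Wallace (1990) and Hinton and van Camp (1993). They change the code, whereas here the unchanged criterion obtains the refund. Hiding a solution in a random instance is the quiet planting of Achlioptas and Coja-Oghlan (2008) and Krzakala and Zdeborov\'a (2009). The abrupt transition that we need resembles condensation in colouring with many colours (Bapst et al., 2016) and the all-or-nothing phenomenon (Niles-Weed and Zadik, 2020). Lemma~\ref{lem:growth} is a quantitative form of arguments of Mossel, Sly and Sohn (2024), combined with the estimator of Kesten and Stigum (1966). Lemma~\ref{lem:codes} is the no-hypercompression inequality of Barron (1985), and Lemma~\ref{lem:waste} uses the normalised maximum likelihood of Shtarkov (1987).

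\section{Model and inference}

\subsection{The planted partition}
Let $K\ge2$ divide $n$, and let $z^\star$ have $K$ communities of equal size. The network $A$ has independent edges, with probability $c_{\rm in}/n$ inside communities and $c_{\rm out}/n$ between them, where
\[
c_{\rm in}=d(1+(K-1)\lambda),\qquad c_{\rm out}=d(1-\lambda),\qquad 0<\lambda<1 .
\]
The Kesten--Stigum ratio is $s=d\lambda^2$. The first-moment bound is $J_K=2\log K$, where
\[
J_K=\frac{c_{\rm in}}K\log\frac{c_{\rm in}}d+\frac{(K-1)c_{\rm out}}K\log\frac{c_{\rm out}}d .
\]
All parameters are fixed as $n\to\infty$, and ``whp'' means with probability tending to one.

Fix $K$ and $\lambda$. The model is \emph{detectable at degree $d$} if there are events whose probability tends to one under the block model with independent uniform labels and to zero under $G(n,d/n)$. It is \emph{undetectable} if there are no such events along any subsequence. Contiguity of the two laws implies undetectability.

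\subsection{The collapsed posterior}
A labelling $z\in[K_{\max}]^n$, with $K_{\max}\ge K$, has class sizes $n_b=n\pi_b$. Its block $b\le b'$ has $N_{bb'}$ dyads and $e_{bb'}$ edges. With Beta$(a_0,b_0)$ block priors, $a_0,b_0\ge\frac12$, its evidence is
\[
p(A\mid z)=\prod_{b\le b'}\frac{\mathrm B(a_0+e_{bb'},\,b_0+N_{bb'}-e_{bb'})}{\mathrm B(a_0,b_0)} .
\]
The prior $p(z)$ is the Dirichlet--multinomial or the Chinese restaurant process prior with $K_{\max}$ labels. This is the setting of Papamichalis and Ruane (2026, Section~4.1).

Let $z_1$ be a one-community labelling, and put $\Delta(z)=\log p(z\mid A)-\log p(z_1\mid A)$. Let $\hat z$ be any maximiser of $\Delta$, and let $\hat K$ be the number of labels it occupies. The overlap is
\[
\ov(z)=\frac1n\sum_b\max_a\#\{i:z_i=b,\ z^\star_i=a\}\ \ge\ \frac1K .
\]
We call $\hat z$ \emph{correlated} if $\ov(\hat z)-1/K$ exceeds a positive constant whp. The \emph{effective budget} is
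\[
B=\min(K_{\max},e^d).
\]

\section{Theory}

\subsection{The estimator and the summed evidence}
The posterior probability $p(\hat z\mid A)$ is the share of the summed evidence that the best labelling carries.

\begin{theorem}[The estimator]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $K\ge2$ and $S>1$ there are $B_0$ and $c_1>0$ such that, if $s\le S$ and $B\ge B_0$, then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (\emph{Evidence.}) Whp $p(\hat z\mid A)\ge\exp(-nB^{-c})$.
\item (\emph{Threshold.}) Let $B^{-c}\le\xi\le1$. If $s\ge1+\xi$, or if the model is detectable at degree $d/(1+\xi)$, then whp
\[
\Delta(\hat z)\ge c_1\xi^3n\qquad\text{and}\qquad\ov(\hat z)\ge\frac1K+c_1\xi^3 .
\]
\end{enumerate}
\end{theorem}

The constant $c_1$ does not depend on $d$ or $K_{\max}$. The proof refines the planted communities into $M$ classes and adds a random sign pattern of strength $t$ to the block matrix. While the posterior entropy per node exceeds a small power of $1/M$, the network reveals almost nothing about the pattern, so increasing $t$ hardly changes the best score. We increase $t$ until the entropy falls to that level. The refined planted labelling then carries nearly all of the evidence, and a labelling almost as good must have existed at $t=0$.

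\subsection{The converse and the number of communities}

\begin{theorem}[Converse]\label{thm:conv}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (\emph{Below the threshold.}) For every $d$ and $K_{\max}\ge K$, if the model is undetectable at degree $d$, then one class of $\hat z$ has $n-o_p(n)$ nodes, and $\ov(\hat z)\to1/K$ in probability.
\item (\emph{Deficit.}) For every $K\ge2$ and $1<S_0\le S$ there are $B_1$ and $C_1$ such that, if $S_0\le s\le S$ and $B\ge B_1$, then whp
\[
-\frac1n\log p(\hat z\mid A)\ \ge\ \min(\hat K,e^d)^{-C_1}.
\]
Consequently $B^{-C_1}\le-n^{-1}\log p(\hat z\mid A)\le B^{-c}$ and $\hat K\ge B^{c/C_1}$ whp.
\end{enumerate}
\end{theorem}

Part (b) shows that both terms in the definition of $B$ are needed for Theorem~\ref{thm:main}(a). It also applies above the first-moment bound. At any fixed $s>1$, however large, the exact integrated classification likelihood selects arbitrarily many communities when the degree and the label budget are large enough.

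\begin{corollary}[Kesten--Stigum]\label{cor:ks}
Let $B$ exceed a constant that depends only on $K$. Then $\hat z$ is correlated for every $s\ge1+B^{-c}$. If $K\le4$ and $s<1$, then $\ov(\hat z)\to1/K$ in probability.
\end{corollary}

\subsection{Small degrees and few labels}
Part of the price can be recovered with no additional labels.

\begin{proposition}[The first-moment bound is not sharp]\label{prop:all}
Let $K_{\max}\ge K$. Then $\hat z$ is correlated in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $J_K>2\log K-2\chi$, where $\chi=de^{-d}(1-e^{-d})(1-\frac1K)(1-\lambda)\log(c_{\rm in}/c_{\rm out})>0$.
\item $K=2$, $s\ge2.55$ is fixed and $d$ is large enough.
\end{enumerate}
\end{proposition}

In case (b) the first-moment bound tends to $4\log2\approx2.77$.

\section{Discussion}

The first-moment bound marks the point where the planted labelling begins to beat the one-community labelling. The maximiser needs less signal, and with a large effective budget it needs almost no more than the best test. In return it reports many classes where there are only $K$ communities. The proofs use the criterion only through Lemma~\ref{lem:profile}, with an error $o(n)$. The conclusions about $\ov(\hat z)$ and $\hat K$ therefore also hold for the asymptotic integrated classification likelihood of Daudin, Picard and Robin (2008), maximised over labellings.

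Three limitations remain. First, the constant $B_0$ given by the proof is very large, so Theorem~\ref{thm:main} says nothing about budgets such as ten labels. Second, the results concern the global maximiser, and we do not claim that a sampler finds it in polynomial time. Third, the threshold is located only within a factor $1+B^{-c}$, and its exact value at fixed $d$ and $K_{\max}$ is open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \emph{FOCS}.
\item Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}.
\item Bapst, V., Coja-Oghlan, A., Hetterich, S., Rassmann, F. and Vilenchik, D. (2016). The condensation phase transition in random graph coloring. \emph{Comm. Math. Phys.} 341.
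\item Barron, A. (1985). \emph{Logically smooth density estimation}. PhD thesis, Stanford University.
\item Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.
\item Coja-Oghlan, A., Krieg, L., Lawnik, J. C. and Scheftelowitsch, O. (2024). Bad local minima exist in the stochastic block model. arXiv:2407.17851.
\item C\^ome, E. and Latouche, P. (2015). Model selection and clustering in stochastic block models based on the exact integrated complete data likelihood. \emph{Stat. Model.} 15.
\item Daudin, J.-J., Picard, F. and Robin, S. (2008). A mixture model for random graphs. \emph{Stat. Comput.} 18.
\item Decelle, A., Krzakala, F., Moore, C. and Zdeborov\'a, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84.
\item Hinton, G. and van Camp, D. (1993). Keeping the neural networks simple by minimizing the description length of the weights. \emph{COLT}.
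\item Kesten, H. and Stigum, B. (1966). Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37.
\item Krzakala, F. and Zdeborov\'a, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.} 102.
\item Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.
\item Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162.
\item Mossel, E., Sly, A. and Sohn, Y. (2023). Exact phase transitions for stochastic block models and reconstruction on trees. \emph{STOC}.
\item Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
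\item Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS}.
\item OpenAI (2026). The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math.
\item Papamichalis, M. and Ruane, R. (2026). Evidence thresholds of collapsed structured block models. arXiv:2601.02828.
\item Peixoto, T. (2013). Parsimonious module inference in large networks. \emph{Phys. Rev. Lett.} 110.
\item Shtarkov, Yu. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23.
\item van der Pas, S. and van der Vaart, A. (2018). Bayesian community detection. \emph{Bayesian Anal.} 13.
\item Wallace, C. (1990). Classification by minimum-message-length inference. \emph{ICCI}.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Supplementary results and proofs}

\subsection{Four lemmas on the collapsed posterior}

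Write $\varphi(x)=(1+x)\log(1+x)-x$ and $\kl(x\|y)=x\log(x/y)-x+y$. Let $H$ denote entropy and $m$ the number of edges. For $a\in[K]$ let $x_a=\sqrt K(\mathbf e_a-K^{-1}\mathbf 1)\in\mathbb R^K$, and put $\psi(a,a')=x_a\cdot x_{a'}=K\ind{a=a'}-1$. For uniform $a$, the vector $x_a$ is centred and its covariance is a projection.

Let $Q$ be the law of the multigraph with independent Poisson$(d/n)$ entries. For a symmetric matrix $g$ with entries at least $-1$, put
\[
\ell_g(y)=\sum_{i<j}\Big[A_{ij}\log\big(1+g(y_i,y_j)\big)-\frac dn\,g(y_i,y_j)\Big],\qquad 0\log0=0 .
\]
Then $e^{\ell_g(y)}$ is the density, relative to $Q$, of the \emph{Poisson block model} with labels $y$ and means $d(1+g)/n$. For scalars $g,g'$ and a Poisson variable $X$ of mean $d(1+g)/n$,
\begin{equation}\label{eq:cross}
\E\big[(1+g')^Xe^{-dg'/n}\big]=e^{dgg'/n}.
\end{equation}
Define
\[
Z=K^{-n}\sum_{\sigma\in[K]^n}e^{\ell_{\lambda\psi}(\sigma)},\qquad P=ZQ,\qquad f=f_n(d)=\frac1n\E_P\log Z .
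\]
Convexity of relative entropy and $\varphi(x)\le x^2$ give $0\le f\le J_K/2\le Ks/2$.

A function of the multigraph is \emph{$L$-Lipschitz} if adding an edge changes it by at most $L$. It is \emph{invariant} if it is unchanged by permuting the nodes. The function $\log Z$ has both properties, with $L=\max|\log(1+\lambda\psi)|$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $F$ be $L$-Lipschitz, with $L$ fixed. In a Poisson block model with independent labels its variance is $O(n)$, with a constant depending only on $L$, $d$ and $\max|g|$. If $F$ is also invariant, the planted network satisfies $F(A)=\E_PF+O_p(\sqrt n)$, and so does its version with independent uniform labels.
\end{lemma}
\begin{proof}
Given the labels, the Poisson Poincar\'e inequality bounds the variance by $L^2$ times the expected number of edges. Changing one label changes the conditional mean by $O(1)$, so the Efron--Stein inequality gives the first claim. Independent uniform labels can be balanced by $O_p(\sqrt n)$ changes, and Poisson and Bernoulli entries with the same means can be coupled to differ in $O_p(1)$ edges. Up to a permutation of the nodes, the networks can therefore be coupled to differ in $O_p(\sqrt n)$ edges.
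\end{proof}

The \emph{fitted pair} $(\pi,g)$ of $z$ consists of its class proportions and the matrix with $1+g_{bb'}=ne_{bb'}/(dN_{bb'})$, where $g_{bb'}=-1$ if $N_{bb'}=0$. There are $n^{O(1)}$ possible fitted pairs. Put
\[
\Gamma(z)=\max_{g'}\ell_{g'}(z)=\ell_g(z)=\sum_{b\le b'}\kl\big(e_{bb'}\,\|\,dN_{bb'}/n\big)=\frac dn\sum_{b\le b'}N_{bb'}\varphi(g_{bb'}).
\]

\begin{lemma}[Profile form]\label{lem:profile}
Whp, uniformly in $z$, $\Delta(z)=\Gamma(z)-nH(\pi)+O(\log^2n)$.
\end{lemma}
\begin{proof}
By Lemma~A.1 of Papamichalis and Ruane (2026), the log evidence of a block with $e$ edges on $N$ dyads is $e\log(e/N)+(N-e)\log(1-e/N)+O(\log(N+2))$. The main term exceeds $e\log(e/N)-e$ by an amount in $[0,e^2/N]$. Whp all degrees are at most $\log n$. Then $e_{bb'}\le\min(n_b,n_{b'})\log n$, so $e^2/N=O(\log^2n)$ for every block. Hence $\log p(A\mid z)$ equals $\Gamma(z)+O(\log^2n)$ plus a term free of $z$. Stirling's formula gives $\log p(z)=-nH(\pi)+O(\log n)$ for both priors. Finally $\Gamma(z_1)=O_p(1)$, because $m=dn/2+O_p(\sqrt n)$.
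\end{proof}

\begin{lemma}[The summed evidence]\label{lem:codes}
For any deterministic family of $n^{O(1)}$ invariant functions $Y\ge0$ with $\E_QY\le1$, the planted network satisfies $\max_Y\log Y(A)\le nf+o_p(n)$. Moreover
\begin{equation}\label{eq:share}
\log p(\hat z\mid A)=\Delta(\hat z)-nf+o_p(n).
\end{equation}
\end{lemma}
\begin{proof}
By invariance we may draw $z^\star$ uniformly among the balanced labellings. Let $P'$ be the resulting law of $A$. Since $\E_{P'}[YQ/P']\le1$, whp $Y\le n^{O(1)}P'/Q$ for all $Y$ in the family. At least a fraction $(n+1)^{-K}$ of $[K]^n$ is balanced. Given the labels, the Bernoulli probability of a simple graph is at most $e^{mc_{\rm in}/n}$ times its Poisson probability. So $P'/Q\le n^{O(1)}Z$ whp, and Lemma~\ref{lem:conc} gives the first claim.

For \eqref{eq:share} we need $\log\sum_ze^{\Delta(z)}=nf+o_p(n)$. By Lemma~\ref{lem:profile}, the terms with $z\in[K]^n$ sum to at least $Ze^{-o(n)}$. The terms with fitted pair $(\pi,g)$ sum to at most $e^{o(n)}Y_{\pi,g}$, where
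\begin{equation}\label{eq:Y}
Y_{\pi,g}=\sum_y e^{\ell_g(y)}\prod_i\pi_{y_i}.
\end{equation}
The first claim applies to these functions.
\end{proof}

\begin{lemma}[A gain forces overlap]\label{lem:overlap}
Put $q(z)=K\ov(z)-1$. Whp the following hold for all $z$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Delta(z)/n\le(d+1)\sqrt{Kq(z)}+o(1)$.
\item If $K\lambda\le\frac12$ and $d$ exceeds an absolute constant, then $\Delta(z)/n\le C(\sqrt s+s)q(z)+e^{-d/4}+o(1)$, with $C$ absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_b$ be the average of $x_{z^\star_j}$ over the class $b$ of $z$, and abbreviate $u_{z_i}$ to $u_i$. Then $\sum_iu_i=0$ and $|u_i|^2\le K-1$. If $p_{ba}$ is the fraction of class $b$ in community $a$, then $|u_b|^2=K\sum_ap_{ba}^2-1\le K\max_ap_{ba}-1$. Hence $\sum_i|u_i|^2\le nq(z)$.

Put $\mu_{bb'}=dN_{bb'}(1+\lambda u_b\cdot u_{b'})/n$. For $b\ne b'$ this is $\E e_{bb'}$, and
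\[
\mu_{bb}-\E e_{bb}=\frac{d\lambda n_b}{2n}\big(K-1-|u_b|^2\big)\in[0,dK].
\]
The Chernoff bound therefore gives $\Pr(e_{bb'}=k)\le e^{-\kl(k\|\E e_{bb'})}\le e^{dK-\kl(k\|\mu_{bb'})}$. The blocks are independent, so $\E\exp\sum\kl(e_{bb'}\|\mu_{bb'})\le n^{O(1)}$. Also $\sum_ze^{-nH(\pi)}\le n^{O(1)}$. By Markov's inequality, whp $\sum\kl(e_{bb'}\|\mu_{bb'})\le nH(\pi)+O(\log n)$ for all $z$. Now
\[
\Gamma(z)=\sum_{b\le b'}\kl(e_{bb'}\|\mu_{bb'})+\sum_{i<j}A_{ij}\log(1+\lambda u_i\cdot u_j)-\frac{d\lambda}n\sum_{i<j}u_i\cdot u_j ,
\]
and the last term is $O(1)$ because $\sum_iu_i=0$. By Lemma~\ref{lem:profile},
\[
\Delta(z)\le\frac\lambda2\sum_{i,j}A_{ij}\,u_i\cdot u_j+o(n).
\]

For (i), the double sum is at most $\sum_i\deg(i)|u_i|^2$. Apply Cauchy--Schwarz, using $\sum_i|u_i|^4\le Knq(z)$ and $\sum_i\deg(i)^2\le(d+1)^2n$ whp.

For (ii) we use Theorem~2.1 of Le, Levina and Vershynin (2017). It states that whp, if the edges at any set of at most $10n/c_{\rm in}$ nodes are deleted and the remaining graph $A'$ has maximum degree $d'$, then $\|A'-\E A\|\le C(\sqrt{c_{\rm in}}+\sqrt{d'})$. Here $c_{\rm in}\le3d/2$. For large $d$, the Poisson tail bound shows that whp the degrees larger than $2d$ sum to at most $ne^{-d/4}$. Deleting the edges at those nodes gives $\|A'-\E A\|\le C\sqrt d$ and changes the double sum by at most $2Kne^{-d/4}$. The matrix $(\psi(z^\star_i,z^\star_j))$ has norm $n$ and $\sum_iu_i=0$, so $\sum_{i,j}(\E A_{ij})u_i\cdot u_j\le d\lambda nq(z)$. Adding the three contributions gives (ii).
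\end{proof}

\subsection{Planting a finer labelling}

This subsection proves the main estimate.

\begin{proposition}\label{prop:refund}
There is an absolute $c_0\in(0,\frac14)$ such that, if $s\le S$ and $B\ge B_0(K,S)$, then whp $\Delta(\hat z)\ge n(f-B^{-c_0})$.
\end{proposition}

We first need a sign pattern under which two labellings are correlated only through the nodes where they agree.

\begin{lemma}[Sign pattern]\label{lem:signs}
For all large $M$ there is a symmetric $w\in\{\pm1\}^{M\times M}$ with the following property, where $\kappa=M^{-1/3}$. If $z\in[M]^n$ uses each label at most $2n/M$ times, then for all $y\in[M]^n$ and $I,J\subseteq[n]$,
\begin{equation}\label{eq:signs}
\Big|\sum_{i\in I,\,j\in J}\big[w(z_i,z_j)w(y_i,y_j)-\ind{y_i=z_i,\ y_j=z_j}\big]\Big|\le\kappa n^2 .
\end{equation}
\end{lemma}
\begin{proof}
Draw independent uniform signs on the unordered pairs of labels, the diagonal included. Fix sets $X,X'\subseteq[M]$ and maps $\alpha,\beta:[M]\to[M]$, and consider
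\[
T=\sum_{b\in X,\,b'\in X'}\big[w(b,b')w(\alpha b,\beta b')-\ind{\alpha b=b,\ \beta b'=b'}\big].
\]
Terms whose indicator equals one vanish. The remaining terms with $b=b'$ or $\alpha b=b'$ contribute at most $2M$ in absolute value. In every other term, $\{\alpha b,\beta b'\}\ne\{b,b'\}$.

Take those terms with $b<b'$, and draw an arrow from $\{b,b'\}$ to $\{\alpha b,\beta b'\}$. The resulting graph has no loops and out-degree at most one, so it has a proper $3$-colouring. Given the signs of two colours, the terms whose pair $\{b,b'\}$ has the third colour are independent uniform signs. The same applies to $b>b'$. By Hoeffding's inequality, each of these six sums exceeds $4M^{3/2}\sqrt{\log M}$ in absolute value with probability at most $2M^{-8M}$. There are at most $M^{4M}$ choices of $(X,X',\alpha,\beta)$. So for large $M$ some $w$ has $|T|\le M^{5/3}/4$ for all of them.

Now pad each class of $z$ with dummy nodes to size $N=\lfloor2n/M\rfloor$. Choose independent uniform members $i_b,j_b$ of each class $b$. Put $X=\{b:i_b\in I\}$ and $X'=\{b:j_b\in J\}$, with $\alpha b=y_{i_b}$ on $X$ and $\beta b=y_{j_b}$ on $X'$. The sum in \eqref{eq:signs} equals $N^2\E T$.
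\end{proof}

\paragraph{The auxiliary model.} Put $r_0=1/40$. Let $\theta\le1/200$ be a small absolute constant, chosen in the proof of Lemma~\ref{lem:far}. In this subsection $C$ denotes absolute constants that do not depend on $\theta$. Set
\[
M=K\lfloor B^{\theta^2}/K\rfloor,\qquad\Lambda=\log M,\qquad\tau=\sqrt{\Lambda/d},\qquad\eta=M^{-\theta/200}.
\]
Then $M\le K_{\max}$ and $\tau\le\theta$. Taking $B_0$ large makes $M$ as large as we need. In particular we assume $K\sqrt S\le\theta\sqrt\Lambda$, which gives $K\lambda\le\theta\tau$.

Identify $[M]$ with $[K]\times[M/K]$, let $\psi$ act on the first coordinate, and put
\[
g_t=\lambda\psi+tw,\qquad0\le t\le3\tau .
\]
Any two entries $g=\lambda\psi+tw$ and $g'=\lambda\psi'+tw'$ of $g_t$ satisfy
\begin{equation}\label{eq:small}
|g|\le4\tau,\qquad|dgg'-dt^2ww'|\le7\theta\Lambda,\qquad|d\varphi(g)-dt^2/2|\le C\theta\Lambda .
\end{equation}
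The last bound uses $|\varphi(g)-g^2/2|\le|g|^3$. Also $dt^2\le9\Lambda$.

Under $P_t$, draw $z$ uniformly from $[M]^n$ and draw $A$ from the Poisson block model with matrix $g_t$. Write $\ell_t=\ell_{g_t}$ and $Z_t=M^{-n}\sum_ye^{\ell_t(y)}$, so that the posterior is $\mu_t(y)=M^{-n}e^{\ell_t(y)}/Z_t$. At $t=0$ we have $Z_0=Z$, and $A$ has law $P$. The posterior entropy per node, $H_t=-n^{-1}\E_t\log\mu_t(z)$, is continuous in $t$ and satisfies
\begin{equation}\label{eq:entropy}
\frac1n\E_t\ell_t(z)-\Lambda=\frac1n\E_t\log Z_t-H_t .
\end{equation}
By \eqref{eq:small},
\begin{equation}\label{eq:energy}
\Big|\frac1n\E_t\ell_t(z)-\frac{dt^2}4\Big|\le C\theta\Lambda+o(1).
\end{equation}
Let $z'$ be a sample from $\mu_t$, independent of $z$ given $A$, and let $r$ be the fraction of nodes with $z'_i=z_i$. Whp $z$ uses each label at most $2n/M$ times. All error terms below are uniform in $t$.

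\begin{lemma}[Entropy keeps samples apart]\label{lem:far}
If $H_t\ge\eta$, then $P_t(r>r_0)=o(1)$.
\end{lemma}
\begin{proof}
Condition on a $z$ that uses each label at most $2n/M$ times. Let $D$ be a set of $\delta n$ nodes, and write $\bar\delta=1-\delta$. Let $\ell^D$ be the part of $\ell_t$ that comes from dyads meeting $D$. There are $(1-\bar\delta^2)n^2/2+O(n)$ such dyads, and at most $\delta n^2$. Let $\mathcal Y_D$ be the set of labellings that differ from $z$ exactly on $D$. It has at most $M^{\delta n}$ elements.

Apply \eqref{eq:signs} to $D\times[n]$ and $D^c\times D$, where the indicator vanishes for $y\in\mathcal Y_D$. With \eqref{eq:cross} and \eqref{eq:small} this gives
\[
\E\sum_{y\in\mathcal Y_D}e^{\ell^D(y)}\le\exp\big\{n\Lambda(\delta+7\theta\delta+9\kappa)+O(1)\big\}.
\]
Next let $X$ be the term of $\ell_t(z)$ that belongs to one dyad, with entry $g$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
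\[
\log\E e^{-\theta X}=\frac dn\big[(1+g)^{1-\theta}-(1+g)+\theta g\big]\le\frac dn\big[-\theta\varphi(g)+6\theta^2g^2\big]\le-\frac\theta n\Big[\frac{dt^2}2-C\theta\Lambda\Big].
\]
Put $h(\delta)=\delta\log(e/\delta)$, so that there are at most $e^{nh(\delta)}$ sets of size $\delta n$. Apply Markov's inequality to $\sum_{\mathcal Y_D}e^{\ell^D(y)}$ and to $e^{-\theta\ell^D(z)}$, each with failure probability $n^{-2}e^{-nh(\delta)}$. Whp, for all $D$,
\begin{align*}
\frac1n\log\sum_{y\in\mathcal Y_D}e^{\ell^D(y)}&\le\Lambda(\delta+7\theta\delta+9\kappa)+h(\delta)+o(1),\\
\frac1n\ell^D(z)&\ge(1-\bar\delta^2)\frac{dt^2}4-C\theta\delta\Lambda-\frac{h(\delta)}\theta-o(1).
\end{align*}

Now remove the conditioning. The variance of $\log Z_t$ is $O(n)$ by Lemma~\ref{lem:conc}. So is that of $\ell_t(z)$: its conditional variance is $O(n)$, and one label changes its conditional mean by $O(1)$. Hence $\log\mu_t(z)=-nH_t+o_p(n)$. For $y\in\mathcal Y_D$ we have $\mu_t(y)=\mu_t(z)e^{\ell^D(y)-\ell^D(z)}$. Since $\E_t\log Z_t\ge0$, \eqref{eq:entropy} and \eqref{eq:energy} give $dt^2/4\ge\Lambda-H_t-C\theta\Lambda-o(1)$.

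Combine these bounds, sum over the sets of size $\delta n$, and use $1-\bar\delta^2=\delta(1+\bar\delta)\le2\delta$. The labellings at distance $\delta n$ from $z$ have posterior mass at most $e^{nE(\delta)+o_p(n)}$, uniformly in $\delta$, where
\[
E(\delta)=-\bar\delta^2H_t-\delta\bar\delta\Lambda+C\theta\delta\Lambda+9\kappa\Lambda+\frac2\theta h(\delta).
\]
Choose $\theta$ so that $C\theta\le r_0/2$, both here and in \eqref{eq:energy}. Since $\sup_\delta[ah(\delta)-b\delta]=ae^{-b/a}$ for $a,b>0$, we get for $\bar\delta\ge r_0$
\[
E(\delta)\le-r_0^2\eta+9\kappa\Lambda+\frac2\theta M^{-\theta/160}.
\]
This is negative for large $M$. Summing over the at most $n+1$ distances proves the lemma.
\end{proof}

\begin{lemma}[The pattern is hidden]\label{lem:hidden}
If $H_t\ge\eta$ and $n$ is large, then $\E_t\big|\E_t[w(z_1,z_2)\mid A]\big|\le2M^{-1/8}$.
\end{lemma}
\begin{proof}
We improve the bound on $r$ by removing one node. Put
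\[
v_i(y)=\frac1n\sum_{j\ne i}w(z_i,z_j)w(z_i,y_j),\qquad I=\{i:z'_i=z_i,\ v_i(z')>2r_0\}.
\]
Take $y=z'$ and $J=[n]$ in \eqref{eq:signs}. If $r\le r_0$, each $i\in I$ contributes more than $r_0n$, so $|I|\le40\kappa n$. By Lemma~\ref{lem:far} and exchangeability of the nodes,
\[
\E_tr\le P_t\big(z'_n=z_n,\ v_n(z')\le2r_0\big)+40\kappa+o(1).
\]

Let $A^-$ be the network without node $n$, and let $\langle\cdot\rangle$ average $y$ over the posterior of $(z_1,\dots,z_{n-1})$ given $A^-$. Let $\rho(b,y)$ be the factor of $e^{\ell_t}$ that comes from the dyads at node $n$, when that node has label $b$ and the others have labels $y$. Put $W=M^{-1}\sum_b\langle\rho(b,y)\rangle$. Given $(z,A)$, the event in the last display has probability
\[
\frac{\big\langle\rho(z_n,y)\ind{v_n(y)\le2r_0}\big\rangle}{MW}.
\]
The variable $W$ is the conditional density of the last row of $A$ given $A^-$, relative to $Q$. Hence $P_t(W\le M^{-1/4})\le M^{-1/4}$. For fixed $y$ with $v_n(y)\le2r_0$, \eqref{eq:cross} and \eqref{eq:small} give
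\[
\E_t[\rho(z_n,y)\mid z,A^-]\le\exp(18r_0\Lambda+7\theta\Lambda)\le M^{1/2}.
\]
Splitting according to whether $W\le M^{-1/4}$ gives $\E_tr\le2M^{-1/4}+40\kappa+o(1)$.

Finally, $z$ and $z'$ are independent and identically distributed given $A$. By \eqref{eq:signs} with $I=J=[n]$,
\[
\E_t\big(\E_t[w(z_1,z_2)\mid A]\big)^2=\E_t\big[w(z_1,z_2)w(z'_1,z'_2)\big]\le\E_tr^2+\kappa+o(1)\le4M^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refund}]
Let $t_*$ be the first $t\in[0,3\tau]$ with $H_t\le\eta$, or $3\tau$ if there is none. It may depend on $n$. Let $F$ be $8\tau$-Lipschitz, and let $D_{ij}F$ be its increment when an edge is added to the dyad $ij$. Differentiating the Poisson means gives
\[
\frac{\mathrm d}{\mathrm dt}\E_tF=\frac dn\sum_{i<j}\E_t\big[w(z_i,z_j)\,D_{ij}F(A)\big].
\]
The increment depends only on $A$, so Lemma~\ref{lem:hidden} bounds every term when $t<t_*$. Integrating,
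\begin{equation}\label{eq:transport}
|\E_{t_*}F-\E_0F|\le3\tau\cdot\frac{dn}2\cdot8\tau\cdot2M^{-1/8}=n\epsilon,\qquad\epsilon=24\Lambda M^{-1/8}.
\end{equation}
By \eqref{eq:small}, this applies to $\log Z$ and to $F_*=\max_y\ell_{t_*}(y)-n\Lambda$.

Suppose that $H_{t_*}\le\eta$. Non-negativity of relative entropy gives $\E_{t_*}\log Z_{t_*}\ge\E_{t_*}\log Z$, which is at least $n(f-\epsilon)$ by \eqref{eq:transport}. Taking $y=z$ and using \eqref{eq:entropy},
\[
\E_{t_*}F_*\ge n(f-\epsilon-\eta).
\]
Otherwise $t_*=3\tau$. Then \eqref{eq:energy} gives $\E_{t_*}F_*\ge n\Lambda\ge nKS/2\ge nf$, so the same bound holds.

By \eqref{eq:transport}, $\E_PF_*\ge n(f-2\epsilon-\eta)$. The function $F_*$ is invariant, so Lemma~\ref{lem:conc} transfers this bound to the planted network, up to $o_p(n)$. Every $y\in[M]^n$ is an admissible labelling with $H(\pi)\le\Lambda$, so $\Delta(\hat z)\ge F_*(A)-o(n)$ by Lemma~\ref{lem:profile}. Finally $M\ge B^{\theta^2}/2$, so $2\epsilon+\eta<B^{-c_0}$ with $c_0=\theta^3/400$ when $B_0$ is large.
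\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}[Growth of the evidence]\label{lem:growth}
Let $K\lambda\le\frac12$ and $0<\xi\le1$. If $s\ge1+\xi/3$, or if the model is detectable at degree $d/(1+\xi)$, then $\liminf_nf_n(d)\ge\xi^3/(300K^2)$.
\end{lemma}
\begin{proof}
We work under $P$, with labels $\sigma$, and vary the degree at fixed $\lambda$. Reveal each label independently with probability $\omega\ge0$. Define $f^\omega$ like $f$, but with the average in $Z$ taken over the labellings that agree with the revealed labels. Then $n(f^\omega-f)$ is the mutual information between $A$ and the revealed labels, so $0\le f^\omega-f\le\omega\log K$.

Let $\bar\psi$ be the posterior mean of $\psi(\sigma_1,\sigma_2)$. Adding an edge to the dyad $12$ multiplies the likelihood ratio by $1+\lambda\bar\psi$. Differentiating the Poisson means and the term $-dg/n$ in $\ell_g$ gives, for $n\ge7$,
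\begin{equation}\label{eq:deriv}
\frac{\partial f^\omega}{\partial d}=\frac{n-1}{2n}\,\E\varphi(\lambda\bar\psi)\ge\frac{\lambda^2}7\,\E\bar\psi^2 ,
\end{equation}
because $\varphi(x)\ge x^2/3$ for $|x|\le\frac12$. Thinning the edges shows that $\E\bar\psi^2$ is non-decreasing in $d$.

\emph{Case 1: $s\ge1+\xi/3$.} Fix $\omega>0$ and a degree $d'$ with $s'=d'\lambda^2>1$. The labelled neighbourhoods of nodes $1$ and $2$, to any fixed depth, converge to two independent Poisson$(d')$ trees. In these trees the vector $x$ of a child has conditional mean $\lambda$ times that of its parent.

Let $X_0$ be $x_{\sigma_{\rm root}}/\omega$ if the root is revealed, and $0$ otherwise. Let $X_{k+1}$ be $(d'\lambda)^{-1}$ times the sum of $X_k$ over the children. Then $\E[X_k\mid\sigma_{\rm root}]=x_{\sigma_{\rm root}}$. By symmetry $V_k=\E[|X_k|^2\mid\sigma_{\rm root}]$ is constant, and the compound Poisson variance formula gives $V_{k+1}=K-1+V_k/s'$. So $V_k\to(K-1)s'/(s'-1)$.

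The inner product $T$ of the vectors $X_k$ of the two trees has $\E[\psi(\sigma_1,\sigma_2)T]=K-1$ and $\E T^2\le V_k^2$. For a bounded truncation $\tilde T$ of the same statistic in the network, Cauchy--Schwarz gives $\E\bar\psi^2\ge(\E[\psi(\sigma_1,\sigma_2)\tilde T])^2/\E\tilde T^2$. Letting $n$, the truncation level and $k$ tend to infinity in turn gives $\liminf\E\bar\psi^2\ge(1-1/s')^2$. By \eqref{eq:deriv}, Fatou's lemma and $\omega\to0$,
\[
\liminf f\ge\frac17\int_1^{1+\xi/3}(1-1/s')^2\,\mathrm ds'\ge\frac{\xi^3}{1008}.
\]

\emph{Case 2: $s<1+\xi/3$ and the model is detectable at $d_0=d/(1+\xi)$.} Take $\omega=0$ and work at degree $d_0$, where $s_0=d_0\lambda^2\le1-\xi/3$. Merging parallel edges maps $P$ and $Q$ to laws within $o(1)$ in total variation of the two Bernoulli models, because the squared Hellinger distance is $O(n^{-3})$ per dyad. So there are events $\mathcal E$ with $P(\mathcal E)\to1$ and $Q(\mathcal E)\to0$. Since $P(Z\le L)\le P(\mathcal E^c)+LQ(\mathcal E)$ for every $L$, we have $Z\to\infty$ in $P$-probability.

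For a labelling $\sigma'$ put $R=n^{-1}\sum_ix_{\sigma_i}\otimes x_{\sigma'_i}$. Let $Z^-$ be the part of $Z$ from the $\sigma'$ with $|R|\le R_0=(1-s_0)/(Ks_0)$. By \eqref{eq:cross},
\[
\E Z^-\le\E\big[e^{s_0n|R|^2/2};\ |R|\le R_0\big],
\]
where on the right $\sigma$ and $\sigma'$ are independent and uniform. The summands of $R$ are then centred, have norm at most $K$ and have covariance at most the identity. We have $s_0(1+KR_0/3)<1$. Bernstein's inequality on a sufficiently fine net of directions therefore gives $\Pr(|R|>x)\le C'e^{-s_1nx^2/2}$ for $x\le R_0$, with $s_1>s_0$ and $C'$ independent of $n$. Integrating this tail gives $\E Z^-=O(1)$.

Hence $Z^-/Z\to0$ in probability, so a posterior sample $\sigma'$ has $|R|>R_0$ whp. For such a sample $\E|R|^2=\E\bar\psi^2+O(1/n)$. By monotonicity and \eqref{eq:deriv}, $\liminf f_n(d)\ge\xi s_0R_0^2/7\ge\xi^3/(63K^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
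Put $c=c_0/4$. Part (a) follows from Proposition~\ref{prop:refund} and \eqref{eq:share}. For (b), a large $B_0$ ensures that $d$ is large and $K\lambda\le\frac12$. It also ensures
\[
e^{-d/4}\le B^{-c_0}\le B^{-c}\xi^3\le\frac{\xi^3}{2000K^2}.
\]
Proposition~\ref{prop:refund} and Lemma~\ref{lem:growth} give $\Delta(\hat z)\ge n\xi^3/(400K^2)$ whp. Lemma~\ref{lem:overlap}(ii) then gives $2CSq(\hat z)\ge\xi^3/(600K^2)$ whp, which is the overlap bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

For a labelling $z$ put $\zeta=1-\max_b\pi_b$ and $G=1+\Gamma(z)/n$. Both are functions of its fitted pair. The largest class contributes at most $1/K$ to the overlap, so $\ov(z)\le1/K+\zeta$.

\begin{lemma}[What one labelling loses]\label{lem:waste}
Uniformly over labellings with $\zeta>0$,
\[
\frac{\Delta(z)}n\le f-\max\Big\{de^{-8d/\zeta},\ \frac{\zeta^2e^{-32G/\zeta}}{64G}\Big\}+o_p(1).
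\]
\end{lemma}
\begin{proof}
Let $(\pi,g)$ be the fitted pair of $z$. For each of the two terms $\gamma$ in the maximum we give an invariant function $Y\ge0$, determined by $(\pi,g)$, with $\E_QY\le1$ and $\log Y(A)\ge\Gamma(z)-nH(\pi)+n\gamma-o_p(n)$. Lemmas~\ref{lem:profile} and~\ref{lem:codes} then give the claim.

Since $n_b^2\le4N_{bb}$ for $n_b\ge2$, we have whp, with sums over ordered pairs,
\begin{equation}\label{eq:avg}
\sum_{b,b'}\pi_b\pi_{b'}(1+g_{bb'})\le\frac{4m}{dn}\le3,\qquad d\sum_{b,b'}\pi_b\pi_{b'}\varphi(g_{bb'})\le4G .
\end{equation}

\emph{First term.} Take $Y=Y_{\pi,g}$ from \eqref{eq:Y}. Starting from $z$, resample the label of each isolated node from $\pi$, independently with probability $\omega=e^{-7d/\zeta}$. Let $\nu$ be the law of the result $y$. By Jensen's inequality,
\[
\log Y\ge\E_\nu\Big[\ell_g(y)+\sum_i\log\pi_{y_i}-\log\nu(y)\Big].
\]
Compare the right side with its value at $\omega=0$, which is $\Gamma(z)-nH(\pi)$. An isolated node with marginal law $\nu_i$ increases the last two terms by
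\[
\sum_{b\ne z_i}\omega\pi_b\log\frac1{\omega\pi_{z_i}}+\nu_i(z_i)\log\frac1{\nu_i(z_i)}\ge\omega\zeta\log\frac1\omega=7d\omega .
\]
The edge terms of $\ell_g$ do not change. By \eqref{eq:avg}, the expected sum of $d(1+g)/n$ over the dyads with a resampled endpoint is at most $6d\omega$ per isolated node, which bounds the loss in $\ell_g$. There are $ne^{-d}+o_p(n)$ isolated nodes, so the net gain is at least $nde^{-8d/\zeta}-o_p(n)$.

\emph{Second term.} Let $P_b$ be the law of a vector of independent Poisson variables with means $d\pi_{b'}(1+g_{bb'})$, indexed by $b'$. Let $\varsigma=\sum_x\max_b\pi_bP_b(x)$, the best probability of guessing $b\sim\pi$ from a sample of $P_b$. Put $k_b=d\sum_{b'}\pi_{b'}\varphi(g_{bb'})$. Since $(\sqrt{1+x}-1)^2\le\varphi(x)$, the formula for the affinity of Poisson laws gives $\sum\sqrt{P_bP_{b'}}\ge e^{-k_b-k_{b'}}$. Hence $\sum\min(P_b,P_{b'})\ge\frac12e^{-2k_b-2k_{b'}}$.

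At each $x$, at least one member of any pair $b\ne b'$ differs from the chosen maximiser. These pairs have total weight $1-\sum_b\pi_b^2\ge\zeta$. Jensen's inequality and \eqref{eq:avg} therefore give
\[
1-\varsigma\ge\frac12\sum_{b\ne b'}\pi_b\pi_{b'}\sum_x\min(P_b(x),P_{b'}(x))\ge\frac\zeta4e^{-16G/\zeta}=:\varepsilon .
\]

Let $U$ contain each node independently with probability $\omega=\varepsilon/(2G)$. Let $y$ range over the labellings of $U^c$ that use each label $b$ at most $n\pi_b$ times, and let $\ell_g(y)$ include only the dyads inside $U^c$. For $i\in U$, let $\rho_i(b,y)$ be the factor of $e^{\ell_g}$ from the dyads between $i$ and $U^c$ when $i$ has label $b$. Define
\[
Y=\E_U\sum_ye^{\ell_g(y)}\prod_{j\notin U}\pi_{y_j}\prod_{i\in U}\frac{\max_b\pi_b\rho_i(b,y)}\varsigma .
\]
The $Q$-mean of $\max_b\pi_b\rho_i(b,y)$ is the best probability of guessing $b$ from at most $n\pi_{b'}$ dyads to each label $b'$. With exactly that many dyads the totals by label are sufficient and have law $P_b$, so this mean is at most $\varsigma$. The factors involve disjoint sets of dyads, and hence $\E_QY\le1$.

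For a lower bound on $Y$, take $y$ and all the labels $b$ from $z$. Let $\ell^{UU}$ be the part of $\ell_g(z)$ from the dyads inside $U$, so that $\E_U\ell^{UU}=\omega^2\Gamma(z)$. By Jensen's inequality,
\[
\log Y-\Gamma(z)+nH(\pi)\ge\E_U\big[|U|\log(1/\varsigma)-\ell^{UU}\big]\ge n(\omega\varepsilon-\omega^2G)=\frac{n\varepsilon^2}{4G}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(a) Suppose that $f\ge2\gamma>0$ along a subsequence. By Lemma~\ref{lem:conc}, the event $\log Z>\gamma n$ then holds whp under the block model. Under $G(n,d/n)$ we have $\E Z\le1$, because $(1+x)e^{-x}\le1$, so the event has vanishing probability. This contradicts undetectability, and therefore $f\to0$. Since $\Delta(\hat z)\ge0$, the first term in Lemma~\ref{lem:waste} forces $\zeta(\hat z)\to0$ in probability.

(b) Apply Theorem~\ref{thm:main}(b) with $\xi=\min(S_0-1,1)$. Whp $\zeta(\hat z)\ge c_1\xi^3$, and in particular $\hat K\ge2$. By Lemma~\ref{lem:profile} and \eqref{eq:share}, $G(\hat z)\le2+KS+\log\hat K$ whp. The two terms in Lemma~\ref{lem:waste} are therefore at least $2e^{-C_1d}$ and $2\hat K^{-C_1}$, for some $C_1=C_1(K,S_0,S)$. Now use \eqref{eq:share}. The two consequences follow from $\hat K\le K_{\max}$ and Theorem~\ref{thm:main}(a).
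\end{proof}

\subsection{Proofs of Proposition~\ref{prop:all} and Corollary~\ref{cor:ks}}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
By Lemmas~\ref{lem:profile} and~\ref{lem:overlap}(i), it suffices to find $y\in[K]^n$ and $g$ such that $\ell_g(y)/n$ has a limit in probability larger than $\log K$. In both cases $y$ is a local function of $(A,z^\star)$ that treats the communities symmetrically. The law of large numbers for neighbourhoods then gives class sizes $n/K+o_p(n)$. The matrix $g$ will be a multiple of $\psi$, so only the edge terms of $\ell_g$ contribute to the limit.

(a) Take $g=\lambda\psi$, for which $\ell_g(z^\star)/n\to J_K/2$. Give each node of degree one whose neighbour has degree at least two the label of that neighbour. The fraction of nodes whose label changes tends to $de^{-d}(1-e^{-d})(1-\frac1K)(1-\lambda)$. Each change turns one between edge into a within edge and affects no other edge. So $\ell_g(y)/n\to J_K/2+\chi$.

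(b) Write the labels as $\pm1$. Reverse the label of $i$ when $\sum_jA_{ij}z^\star_iz^\star_j\le k$, where $k=\lfloor d\lambda-1.8\sqrt d\rfloor$. Let $T$ be the difference of independent Poisson variables with means $d(1+\lambda)/2$ and $d(1-\lambda)/2$, and put $a_\pm=1-2\Pr(T\pm1\le k)$. The average of $y_iy_j$ over the edges tends to
\[
\varrho=\tfrac12(1+\lambda)a_+^2-\tfrac12(1-\lambda)a_-^2 .
\]
With $g(b,b')=\varrho bb'$, the limit of $\ell_g(y)/n$ is $\frac d4[\varphi(\varrho)+\varphi(-\varrho)]\ge d\varrho^2/4$.

Let $\Phi$ be the standard normal distribution function. As $d\to\infty$, the central and local limit theorems give $a_\pm\to a=2\Phi(1.8)-1$ and $\sqrt d\,(a_+-a_-)\to4\Phi'(1.8)$. Since $a>0.928$ and $\Phi'(1.8)>0.0789$, for $s\ge2.55$
\[
\frac{d\varrho^2}4\to\Big(\frac{\sqrt s\,a^2}2+2a\Phi'(1.8)\Big)^2>0.8336^2>\log2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ks}]
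Take $S=8\log K$. For $1+B^{-c}\le s\le S$, use Theorem~\ref{thm:main}(b). For $s>S$ we have $J_K\ge d\varphi(-\lambda)/2\ge s/4>2\log K$, so Proposition~\ref{prop:all}(a) applies.

For $s<1$, the block model is contiguous to $G(n,d/n)$ if $K=2$ (Mossel, Neeman and Sly, 2015). It is also contiguous if $K\in\{3,4\}$ and $\lambda$ is below an absolute constant (Mossel, Sly and Sohn, 2024, Theorem~1.1 and Corollary~1.4). That condition holds for large $B$, since $\lambda^2<1/d\le1/\log B$. Theorem~\ref{thm:conv}(a) completes the proof.
\end{proof}

\end{document}
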